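\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Random time change and finite time stability\\
of fractional systems with a fading gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiplying an ordinary differential system by a positive scalar gain only changes its clock. We determine when a substitute for this fact holds for linear Caputo systems of order $0<\alpha<1$ with a continuous positive gain $g$. The solutions of ${}^C\!D^\alpha x=g(t)[Ax+d(t)]$, from every initial time, are averages of solutions with unit gain, over a random clock that is independent of the data and bounded by $\int g^{1/\alpha}$, if and only if $g^{-1/(2\alpha)}$ is convex and nondecreasing. The same condition is necessary and sufficient for finite time stability to be inherited from the unit gain system, on all subintervals and for all closed convex target sets. Such gains also preserve well-posedness in Banach spaces. The exponential factor in the generalized proportional delayed systems of Zitane and Torres is a gain of this kind. For these systems we obtain a sufficient stability criterion that exploits the whole of Matignon's stability region, including eigenvalues with positive real part.
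\end{abstract}

% ------------------------------------------------------------

\section{Introduction}

Finite time stability asks whether the trajectories of a system remain in a prescribed set during a prescribed time. For fractional delayed systems, it is commonly studied through inequalities of Gr\"onwall or Halanay type \cite{Lazarevic,Nguyen}. Zitane and Torres \cite{ZT} considered the generalized proportional fractional system (GPFS)
\begin{equation}
\label{gpfs}
\left\{
\begin{array}{ll}
{}^C\!D_0^{\alpha,\mu}y(t)=e^{-\kappa t}\left[Ay(t)+By(t-\tau)+f(t,y(t),y(t-\tau))\right], & t\in[0,T],\\
y(t)=\phi(t), & t\in[-\tau,0],
\end{array}
\right.
\end{equation}
where $0<\alpha<1$, $0<\mu\le1$, $\kappa=(1-\mu)/\mu$, and ${}^C\!D_0^{\alpha,\mu}$ is the derivative of Jarad et al.\ \cite{Jarad}. Their criteria involve $A$ only through $\|A\|$, so they cannot distinguish a stable matrix from an unstable one.

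The obstacle to using the dynamics of $A$ is the factor $e^{-\kappa t}$. The substitution $x=e^{\kappa t}y$ puts \eqref{gpfs} in the form
\begin{equation}
\label{gain}
{}^C\!D_a^\alpha x(t)=g(t)\left[Ax(t)+d(t)\right],\qquad x(a)=x_0,
\end{equation}
with $a=0$ and $g(t)=\mu^{-\alpha}e^{-\kappa t}$. The input $d$ collects the delayed and nonlinear terms. One would like to reduce \eqref{gain} to the time-invariant system
\begin{equation}
\label{aut}
{}^C\!D_0^\alpha u(s)=Au(s)+v(s),\qquad u(0)=x_0.
\end{equation}
For $\alpha=1$ this is done by the chain rule, whatever the positive gain $g$. For $\alpha<1$ there is no such rule.

System \eqref{aut} is well understood. By Matignon's theorem \cite{Matignon}, its free solutions decay when all eigenvalues $\lambda$ of $A$ are nonzero and satisfy $|\arg\lambda|>\alpha\pi/2$. Kosti\'c, Mangi and Uzelac Buji\v{s}i\'c \cite{Kostic} recently obtained two-sided resolvent bounds for its overshoot. For \eqref{gain}, the closest result we know is the subordination principle of Bender, Bormann and Butko \cite{BBB}, which extends that of \cite{Bazhlekova,Pruss} to kernels not of convolution type; see also \cite{HK,Patie}. It writes the free solution as an average of $e^{sA}x_0$. It therefore needs $A$ to generate a semigroup, and it averages a growing function when an eigenvalue satisfies $\alpha\pi/2\le|\arg\lambda|<\pi/2$. This is the range in which stability is due to the memory. Transformation operators for fractional equations were constructed by Malamud \cite{Malamud} and Ignat'ev \cite{Ignatev} in the study of similarity of Volterra operators. To transfer bounds without loss, one needs a positive transformation operator. Positivity is classical for certain Sturm--Liouville operators \cite{Bloom}, which served as an analogy here, but we know of no such result for \eqref{gain}.

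Let $g$ be continuous and positive. Our results are the following.
\begin{description}
\item[(i)] The solutions of \eqref{gain}, from every initial time, are averages of solutions of \eqref{aut} over a random clock bounded by $\int g^{1/\alpha}$ and independent of $A$, $d$ and $x_0$, if and only if $g^{-1/(2\alpha)}$ is convex and nondecreasing. The same condition characterizes the gains for which finite time stability passes from \eqref{aut} to \eqref{gain} on all subintervals and for all closed convex target sets (Theorem~\ref{main}).

\item[(ii)] For such gains, well-posedness and norm bounds of the unforced problem pass from \eqref{aut} to \eqref{gain} in any Banach space, even if $A$ generates no semigroup (Theorem~\ref{banach}).

\item[(iii)] For \eqref{gpfs} with Lipschitz $f$, we obtain a sufficient delay-dependent criterion in terms of the responses of \eqref{aut}. When $B=0$ and $f=0$, we obtain a necessary and sufficient condition for all positive multiples of $A$ to give a finite time stable system (Theorem~\ref{delay}).
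\end{description}

The main step is to show that, for smooth gains of this class, $-(g^{-1}D^\alpha)^{1/\alpha}$ generates a Markov process. Bochner's subordination gives such a statement for exponents below one, whereas here the exponent is $1/\alpha>1$.

% ------------------------------------------------------------

\section{Preliminaries}

We fix $0<\alpha<1$. Vectors carry the Euclidean norm, matrices the induced norm, and $\|\phi\|_C=\max_{[-\tau,0]}\|\phi\|$. For $t>0$ and real $\beta$, put $k_\beta(t)=t^{\beta-1}/\Gamma(\beta)$ and $c_\beta=\sin(\pi\beta)/\pi$. Note that $k_{-\beta}\le0$ for $0<\beta\le1$. On an interval $[a,b]$, we write
$$
I^\beta f(t)=\int_a^tk_\beta(t-s)f(s)\dd s,\qquad D^\alpha=\frac{\mathrm d}{\mathrm dt}I^{1-\alpha},\qquad Kf=I^\alpha(gf).
$$
Inputs are bounded Borel functions. The solution of \eqref{gain} is the continuous solution of $x=x_0+K(Ax+d)$. The solution of \eqref{aut} is
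\begin{equation}
\label{voc}
u(s)=S(s)x_0+\int_0^sG(r)v(s-r)\dd r,
\end{equation}
where
$$
G(s)=s^{\alpha-1}E_{\alpha,\alpha}(s^\alpha A)=\sum_{j\ge1}k_{j\alpha}(s)A^{j-1},
\qquad S(s)=E_\alpha(s^\alpha A)=1+\int_0^sG(r)A\dd r.
$$
The Mittag-Leffler functions $E_\alpha(-r)$ and $E_{\alpha,\alpha}(-r)$ are completely monotone for $r\ge0$, and
\begin{equation}
\label{ml}
\lim_{r\to\infty}r^2E_{\alpha,\alpha}(-r)=1/|\Gamma(-\alpha)|;
\end{equation}
see \cite{GKMR}.

\begin{definition}
A \emph{gain} is a continuous function $g>0$ on a compact interval. We associate with it the function $h$ and the \emph{clock} $\sigma$ given by
$$
h=g^{-1/(2\alpha)},\qquad \sigma(a,t)=\int_a^tg(r)^{1/\alpha}\dd r=\int_a^t\frac{\mathrm dr}{h(r)^2}.
$$
The gain is \emph{admissible} if $h$ is convex and nondecreasing.
\end{definition}

We use the following form of the composition rule for fractional powers.

\begin{lemma}[See {\cite[Section 3.1]{Haase}}]
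\label{haase}
Let $V$ be a bounded operator on a complex Hilbert space, with numerical range in the closed sector $|\arg\lambda|\le\omega<\pi/2$. Define
\begin{equation}
\label{bal}
V^\beta=c_\beta\int_0^\infty\lambda^{-\beta}(1+\lambda V)^{-1}V\dd\lambda,\qquad 0<\beta<1,
\end{equation}
and $V^{j+\beta}=V^jV^\beta$ for $j\in\mathbb N$. If $z>0$ and $z\omega<\pi$, then $V^z$ is sectorial, and \eqref{bal} applied to $V^z$ gives $(V^z)^\beta=V^{z\beta}$.
\end{lemma}

We next describe the powers of $K$, using the standard probabilistic interpretation of the Caputo derivative \cite{HK}. Let $(\xi_\nu)_{\nu\ge0}$ be the stable subordinator with $\E e^{-p\xi_\nu}=e^{-\nu p^\alpha}$. Its potential density is $k_\alpha$, and $\E\xi_1^{-\alpha z}=\Gamma(1+z)/\Gamma(1+\alpha z)$ for $z>0$. To the left of $a$, extend $g$ by $g(a)$ and $f$ by zero. For $\chi\ge0$, set
$$
\Phi[\chi]f(t)=\E\int_0^\infty\chi(Z_\nu)f(t-\xi_\nu)\dd Z_\nu,
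\qquad Z_\nu=\int_0^\nu g(t-\xi_r)\dd r.
$$
Then $\Phi[1]=K$. For $z,\lambda>0$, define $K^z=\Phi[k_z]$ and $R_\lambda=\Phi[e^{-\lambda\,\cdot}]$. We write $R^0_\lambda$ for $R_\lambda$ when $g\equiv1$.

\begin{lemma}
\label{powers}
Let $g$ be a gain on $[a,b]$. The following hold, with operator norms taken for the supremum norm.
\begin{description}
\item[(i)] $K^zK^{z'}=K^{z+z'}$, $R_\lambda=(1+\lambda K)^{-1}K\ge0$, and $\|R_\lambda\|\le\min(\|K\|,1/\lambda)$. Formula \eqref{bal} holds for $V=K$.
\item[(ii)] If $f$ is continuous and $t>a$, then $\lambda R_\lambda f(t)\to f(t)$ as $\lambda\to\infty$. If $g\ge1$ and $f\ge0$, then $R_\lambda f\le R_\lambda^0(gf)$.
\item[(iii)] $K^zf(t)=\int_a^tk_{\alpha z}(t-s)M_z(t,s)f(s)\dd s$, where
\begin{equation}
\label{Mz}
M_z(t,s)=\frac{g(s)}{\E\xi_1^{-\alpha z}}\,
\E\left[\xi_1^{-\alpha z}\left(\int_0^1g\Big(t-(t-s)\frac{\xi_r}{\xi_1}\Big)\dd r\right)^{z-1}\right].
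\end{equation}
\end{description}
\end{lemma}

\begin{proof}
The Markov property at time $\nu$ and Tonelli's theorem give $\Phi[\chi_1]\Phi[\chi_2]=\Phi[\chi_1*\chi_2]$. This yields the law of exponents and $R_\lambda=K-\lambda KR_\lambda$. The norm bounds are immediate, and \eqref{bal} follows from $c_\beta\int_0^\infty\lambda^{-\beta}e^{-\lambda r}\dd\lambda=k_\beta(r)$. The two claims in (ii) follow from $\xi_{0+}=0$ and from $Z_\nu\ge\nu$, respectively. For (iii), use that $(\xi_{\nu r})_{r\le1}$ has the law of $(\nu^{1/\alpha}\xi_r)_{r\le1}$, and then substitute $t-s=\nu^{1/\alpha}\xi_1$ in the integral over $\nu$.
\end{proof}

Now let $g$ be smooth, so that $M_z$ is smooth on $[a,b]^2$. Let $\mathcal E$ be the space of smooth functions on $[a,b]$ that vanish to infinite order at $a$. By Lemma~\ref{powers}(iii), each $K^z$ maps $\mathcal E$ into itself. The operator $K$ is a bijection of $\mathcal E$, with inverse $L=g^{-1}D^\alpha$. Hence every $K^z$ is a bijection of $\mathcal E$, and we put $L^z=(K^z)^{-1}$ and $L^0=1$. When $g\equiv1$ we write $L_0^z$; this is the fractional derivative of order $\alpha z$.

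Fix $0\le f_1\in C_c^\infty(0,1)$ with integral one, and put $f_\eps(s)=\eps^{-1}f_1((s-a)/\eps)$.

\begin{lemma}
\label{kernel}
Let $g$ be smooth and $0<\alpha z\le1$. There is a continuous function $L^z(t,s)$, $a\le s<t\le b$, such that
$$
L^zf(t)=\int_a^tL^z(t,s)f(s)\dd s
$$
whenever $f\in\mathcal E$ vanishes near $t$. The value $L^z(t,s)$ depends only on $g|_{[s,t]}$, and $L_0^z(t,s)=k_{-\alpha z}(t-s)$. If $\alpha z<1$, then $\|L^zf_\eps\|_\infty\le C\eps^{-1-\alpha z}$.
\end{lemma}

\begin{proof}
For $\beta>0$, let $\mathcal V_\beta$ be the class of Volterra operators whose kernel is $(t-s)^{\beta-1}$ times a smooth function. The substitution $r=s+\theta(t-s)$ shows that $\mathcal V_\beta\mathcal V_{\beta'}\subset\mathcal V_{\beta+\beta'}$. Also, $\frac{\mathrm d}{\mathrm dt}\mathcal V_{\beta+1}\subset\mathcal V_\beta$. Thus $L\mathcal V_\beta\subset\mathcal V_{\beta-\alpha}$ for $\beta>\alpha$. Taking an integer $m>z$, we obtain
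$$
L^zI^j=L^mK^{m-z}I^j\in\mathcal V_{j-\alpha z}\qquad\text{for integers } j>\alpha z.
$$
The kernel is found by integrating by parts twice in $L^zf=(L^zI^2)f''$. If $\alpha z<1$, then $L^zf=(L^zI^1)f'$ gives $|L^zf(t)|\le C\int_a^t(t-s)^{-\alpha z}|f'(s)|\dd s$, which proves the bound. Finally, by \eqref{Mz}, $K^z$ is compatible with restriction to $[a,t]$ and with extension by zero from $[s,b]$. So is its inverse, and the locality follows.
\end{proof}

The next lemma is a form of the classical projective covariance of fractional integrals; see, e.g., \cite{Gazizov}.

\begin{lemma}
\label{mobius}
Let $g$ be smooth and let $\ell>0$ be affine on $[a,b]$. Put $\psi(t)=\int_a^t\ell^{-2}$, and define a gain on $[0,\psi(b)]$ by $\tilde h(\psi(t))=h(t)/\ell(t)$. Then $\tilde L^z(\psi(t),\psi(s))$ and $L^z(t,s)$ have the same sign. If $h$ is convex, so is $\tilde h$.
\end{lemma}

\begin{proof}
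We have
\begin{equation}
\label{cross}
\psi(t)-\psi(s)=\frac{t-s}{\ell(t)\ell(s)}.
\end{equation}
Define $(\Pi f)(\psi(t))=\ell(t)^{1-\alpha}f(t)$. A change of variable using \eqref{cross} gives $\tilde K\Pi=\Pi K$. By Lemma~\ref{powers}(i), the same relation holds for $K^z$, and hence for $L^z$. Therefore
$$
\tilde L^z(\psi(t),\psi(s))=\ell(t)^{1-\alpha}\ell(s)^{1+\alpha}L^z(t,s).
$$
If $\ell_1$ is affine, then $(\ell_1/\ell)'$ is a constant multiple of $\ell^{-2}$, so $\ell_1/\ell$ is an affine function of $\psi$. A convex $h$ is a supremum of affine functions, so the same is true of $\tilde h$.
\end{proof}

\begin{lemma}
\label{free}
Let $a=0$, and let $m\ge1$ be an integer with $m\alpha<1$. For $\lambda>0$ and $\eps<b/4$, the function $R^0_\lambda L_0^mf_\eps$ is nonpositive on $[\eps,b]$. On $[b/2,b]$, its modulus is at most $C/(1+\lambda)$, with $C$ independent of $\lambda$ and $\eps$.
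\end{lemma}

\begin{proof}
On the half-line, this function has Laplace transform $p^{m\alpha}(p^\alpha+\lambda)^{-1}\hat f_\eps(p)$. For $t\ge\eps$, we move the inversion contour onto the negative axis. This gives $R^0_\lambda L_0^mf_\eps(t)=-\int q(t-s)f_\eps(s)\dd s$, where
$$
q(r)=\frac1\pi\int_0^\infty e^{-pr}\,
\frac{p^{m\alpha}\left[\lambda\sin(m\alpha\pi)+p^\alpha\sin((m-1)\alpha\pi)\right]}{|p^\alpha e^{i\alpha\pi}+\lambda|^2}\dd p\ge0.
$$
The fraction is at most $p^{m\alpha}/|p^\alpha e^{i\alpha\pi}+\lambda|$, and $|p^\alpha e^{i\alpha\pi}+\lambda|\ge\sin(\alpha\pi)\max(\lambda,p^\alpha)$. Hence $q(r)\le C/(1+\lambda)$ for $r\ge b/4$.
\end{proof}

It remains to fix the notions of stability.

\begin{definition}
Let $\Omega_0,U,\Omega\subset\R^n$ be nonempty. System \eqref{gain} or \eqref{aut} is \emph{finite time stable} on an interval with respect to $\{\Omega_0,U,\Omega\}$ if every solution with $x_0\in\Omega_0$ and with input taking values in $U$ stays in $\Omega$ on that interval. System \eqref{gpfs} is finite time stable with respect to $\{c_1,c_2,T\}$ if $\|\phi\|_C\le c_1$ implies $\|y(t)\|\le c_2$ on $[0,T]$.
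\end{definition}

The second notion is that of \cite{ZT}, with a closed target ball in place of an open one.

% ------------------------------------------------------------

\section{Finite time stability of systems with a fading gain}

We first prove the sign property on which the time change rests. The idea is to compare $h$ with its secant.

\begin{theorem}
\label{sign}
Let $h$ be smooth, positive and convex. If $1\le z\le1/\alpha$, then $L^z(t,s)\le0$ for all $s<t$.
\end{theorem}

\begin{proof}
Write $z=m+\theta$ with $m\ge1$ an integer and $0\le\theta<1$. We argue by induction on $m$, for all intervals and all $h$ at once. When $m=1$, the argument uses no induction hypothesis.

Restrict $h$ to $[s,t]$ and apply Lemma~\ref{mobius}, with $\ell$ the secant of $h$. We may thus assume that $[s,t]=[0,b]$, that $h(0)=h(b)=1$, and that $h\le1$. Then $\eta=g-1$ satisfies
\begin{equation}
\label{eta}
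0\le\eta(r)\le C\min(r,b-r),\qquad L_0-L=\eta L.
\end{equation}
Since $L_0^{j+1}L^{z-j-1}-L_0^jL^{z-j}=L_0^j\eta L^{z-j}$, we have on $\mathcal E$
\begin{equation}
\label{tele}
L_0^z-L^z=\sum_{j=0}^{m-1}L_0^j\,\eta\,L^{z-j}+L_0^m\left(L_0^\theta-L^\theta\right).
\end{equation}

Let $\theta>0$ and $f\in\mathcal E$. By Lemma~\ref{powers}(i),
$$
L^\theta f=K^{1-\theta}Lf=c_\theta\int_0^\infty\lambda^{\theta-1}R_\lambda Lf\dd\lambda,
\qquad R_\lambda Lf=f-\lambda R_\lambda f.
$$
The function $w=R_\lambda f$ solves $w=I^\alpha[(1+\eta)(f-\lambda w)]$, so $R_\lambda f-R^0_\lambda f=R^0_\lambda\,\eta\,R_\lambda Lf$. Therefore
\begin{equation}
\label{frac}
\left(L_0^\theta-L^\theta\right)f=c_\theta\int_0^\infty\lambda^\theta R^0_\lambda\,\eta\,R_\lambda Lf\dd\lambda,
\end{equation}
and the integral converges in the supremum norm.

Put $\langle w,\tilde w\rangle=\int_0^bw(b-r)\tilde w(r)\dd r$. The convolution operators $R^0_\lambda$ and, on $\mathcal E$, $L_0^j$ are symmetric for this pairing. From \eqref{tele} and \eqref{frac}, we get
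\begin{multline}
\label{paired}
\langle f_\eps,(L_0^z-L^z)f_\eps\rangle
=\langle f_\eps,\eta L^zf_\eps\rangle
+\sum_{j=1}^{m-1}\langle L_0^jf_\eps,\eta L^{z-j}f_\eps\rangle\\
+c_\theta\int_0^\infty\lambda^\theta\langle R^0_\lambda L_0^mf_\eps,\eta R_\lambda Lf_\eps\rangle\dd\lambda,
\end{multline}
where the last term is absent if $\theta=0$. As $\eps\to0$, the left side tends to $k_{-\alpha z}(b)-L^z(b,0)$. The first term on the right tends to $\eta(b)L^z(b,0)=0$.

To treat the other terms, say that a family $(w_\eps)_{\eps<b/4}$ has \emph{type} $(\beta,M)$ if
$$
w_\eps\le0\ \text{ on }[\eps,b],\qquad
|w_\eps|\le M\eps^{-1-\beta}\ \text{ on }[0,\eps],\qquad
|w_\eps|\le M\ \text{ on }[b/2,b].
$$
Suppose that $w_\eps$ and $\tilde w_\eps$ have types $(\beta,M)$ and $(\tilde\beta,\tilde M)$. The integrand of $\langle w_\eps,\eta\tilde w_\eps\rangle$ is nonnegative on $[\eps,b-\eps]$, and $\eta\le C\eps$ on the two remaining intervals, by \eqref{eta}. Hence
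\begin{equation}
\label{lower}
\langle w_\eps,\eta\tilde w_\eps\rangle\ge-CM\tilde M\left(\eps^{1-\beta}+\eps^{1-\tilde\beta}\right).
\end{equation}
The functions in \eqref{paired} have the following types.
\begin{itemize}
\item For $1\le j\le m-1$, the functions $L_0^jf_\eps$ and $L^{z-j}f_\eps$ have type $(1-\alpha,C)$. This follows from Lemma~\ref{kernel} and the induction hypothesis, because $j\le1/\alpha-1$ and $1\le z-j\le1/\alpha-1$.
\item If $\theta>0$, then $m\alpha<1$. By Lemmas~\ref{powers}(i), \ref{kernel} and \ref{free}, $R^0_\lambda L_0^mf_\eps$ has type $(m\alpha,C/(1+\lambda))$.
\item The function $R_\lambda Lf_\eps$ has type $(\alpha,C/(1+\lambda))$. The bound on $[0,\eps]$ comes from Lemmas~\ref{powers}(i) and \ref{kernel}. On $[\eps,b]$, Lemma~\ref{powers}(ii) gives
$$
0\le-R_\lambda Lf_\eps=\lambda R_\lambda f_\eps\le\|g\|_\infty\lambda R_\lambda^0f_\eps=-\|g\|_\infty R^0_\lambda L_0f_\eps,
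$$
and Lemma~\ref{free} applies.
\end{itemize}
All these exponents are less than one, and $\int_0^\infty\lambda^\theta(1+\lambda)^{-2}\dd\lambda<\infty$. By \eqref{lower}, the right side of \eqref{paired} has a nonnegative lower limit. Thus $L^z(b,0)\le k_{-\alpha z}(b)\le0$.
\end{proof}

The following is our main result.

\begin{theorem}
\label{main}
Let $0<\alpha<1$ and let $g$ be continuous and positive on $[0,T]$. The following are equivalent.
\begin{description}
\item[(a)] The function $h=g^{-1/(2\alpha)}$ is convex and nondecreasing.

\item[(b)] For all $0\le a<t\le T$, there are a random time $\zeta\in[0,\sigma(a,t)]$ and a jointly measurable random nonincreasing function $X:[0,\sigma(a,t)]\to[a,t]$ such that, for all $n$, $A$, $x_0$ and $d$, the solution of \eqref{gain} satisfies
\begin{equation}
\label{rep}
x(t)=\E\left[S(\zeta)x_0+\int_0^\zeta G(s)\,d(X(s))\dd s\right].
\end{equation}
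That is, $x(t)=\E\,u(\zeta)$, where $u$ solves \eqref{aut} with $v(s)=d(X(\zeta-s))$.

\item[(c)] For all $[a,b]\subset[0,T]$, all $n$, $A$, $\Omega_0$, $U$, and every closed convex set $\Omega$: if \eqref{aut} is finite time stable on $[0,\sigma(a,b)]$ with respect to $\{\Omega_0,U,\Omega\}$, then so is \eqref{gain} on $[a,b]$.

\item[(d)] Statement {\rm(c)} holds when $n=2$, $A$ is diagonal, $\Omega_0=\{0\}$, $U$ is a segment and $\Omega$ is a half-plane.
\end{description}
When these hold, $(\zeta,X)$ can be chosen so that
\begin{equation}
\label{extra}
\sigma(a,X(s))\le\sigma(a,t)-s,\qquad
\mathbb P\{\zeta=\sigma(a,t)\}\ge\left(\frac{h(a)}{h(t)}\right)^{1-\alpha}.
\end{equation}
\end{theorem}

\begin{proof}
Steps 1--4 prove (a)$\Rightarrow$(b). In the first three, $h$ is a smooth, positive, convex and nondecreasing function on $[a,b]$.

\medskip
\noindent\emph{Step 1: the generator.}
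The operator $H=K^{1/\alpha}$ has the smooth kernel $M=M_{1/\alpha}$. Since $g$ is nonincreasing and $1/\alpha>1$, formula \eqref{Mz} shows that $M$ is positive and nonincreasing in its first variable. The increments of $\xi$ are exchangeable, so $\E[\xi_r/\xi_1\mid\xi_1]=r$, and \eqref{Mz} also gives
$$
M(t,t)=h(t)^{-2},\qquad \partial_1M(t,t)=-(1-\alpha)h(t)^{-3}h'(t).
$$
For continuous $f$, the function $w=Hf$ is $C^1$, vanishes at $a$, and satisfies
$$
w'(t)=h(t)^{-2}f(t)+\int_a^t\partial_1M(t,s)f(s)\dd s.
$$
Solving this Volterra equation of the second kind gives $f(t)=h(t)^2w'(t)+\int_a^tQ(t,s)w'(s)\dd s$. Here $Q$ is smooth and
\begin{equation}
\label{diag}
Q(t,t)=-h(t)^4\partial_1M(t,t)=(1-\alpha)h(t)h'(t).
\end{equation}
Put $J=\partial_2Q$. An integration by parts yields
\begin{equation}
\label{gen}
f(t)=h(t)^2w'(t)+Q(t,a)w(t)+\int_a^t\big(w(t)-w(s)\big)J(t,s)\dd s.
\end{equation}
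For $w\in\mathcal E$ we have $f=L^{1/\alpha}w$. Hence $J(t,s)=-L^{1/\alpha}(t,s)\ge0$, by Theorem~\ref{sign}.

Now take $f=f_\eps$ in \eqref{gen} and let $\eps\to0$. For $t>a$, we obtain
$$
Q(t,a)M(t,a)=-h(t)^2\partial_1M(t,a)+\int_a^t\big(M(s,a)-M(t,a)\big)J(t,s)\dd s\ge0.
$$
Thus $Q(t,a)\ge0$.

\medskip
\noindent\emph{Step 2: the process.}
Let $X$ be the following piecewise deterministic Markov process \cite{Davis}, started at $t$. Between jumps, $X'=-h(X)^2$. From a position $r$, it jumps into $\mathrm ds\subset(a,r)$ at rate $J(r,s)\dd s$, and it is killed at rate $Q(r,a)$. It is also killed on reaching $a$. These rates are nonnegative and bounded. Let $\zeta$ be the lifetime, and put $X(s)=a$ for $s\ge\zeta$.

Before time $\zeta$, the quantity $\sigma(a,X(s))$ decreases at unit speed and jumps only downwards. This gives $\zeta\le\sigma(a,t)$ and the first part of \eqref{extra}. The total rate at $r$ is $Q(r,r)$. By \eqref{diag}, the process reaches $a$ without a jump or an earlier killing with probability
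$$
\exp\left(-\int_a^t\frac{Q(r,r)}{h(r)^2}\dd r\right)=\left(\frac{h(a)}{h(t)}\right)^{1-\alpha}.
$$
This gives the second part of \eqref{extra}.

Let $P_sf(t)=\E[f(X(s));\,s<\zeta]$ be the transition semigroup. The right side of \eqref{gen} is minus its generator applied to $w$, and $w(a)=0$. Dynkin's formula therefore gives $H=\int_0^\infty P_s\dd s$. By the semigroup law, $H^j=\int_0^\infty k_j(s)P_s\dd s$, and summing the Neumann series yields
\begin{equation}
\label{resH}
(1+\lambda H)^{-1}H=\int_0^\infty e^{-\lambda s}P_s\dd s.
\end{equation}

\noindent\emph{Step 3: recovering $K$.}
On the complex space $L^2([a,b],g\dd t)$, Plancherel's theorem gives
$$
(Kf,f)=\frac1{2\pi}\int_\R(i\omega)^{-\alpha}\,|\widehat{gf}(\omega)|^2\dd\omega.
$$
So the numerical range of $K$ lies in the sector $|\arg\lambda|\le\alpha\pi/2$. By Lemma~\ref{powers}(i), our powers of $K$ are those of Lemma~\ref{haase}. That lemma, with $z=1/\alpha$, gives $K=H^\alpha$. Inserting \eqref{resH} in \eqref{bal}, we find $Kf=\int_0^\infty k_\alpha(s)P_sf\dd s$. For continuous $f$ this holds at every point, because \eqref{resH} makes the integral \eqref{bal} converge in the supremum norm. The semigroup law now gives
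\begin{equation}
\label{moments}
K^jf(t)=\E\int_0^\zeta k_{j\alpha}(s)f(X(s))\dd s,\qquad j\ge1.
\end{equation}

\noindent\emph{Step 4: general admissible gains.}
Fix $a<t$ and write $\sigma=\sigma(a,t)$. The Bernstein polynomials $h_i$ of $h$ on $[a,t]$ are convex and nondecreasing. They satisfy $h_i\ge h$, with equality at the endpoints, and converge uniformly to $h$. Hence their clocks are at most $\sigma$ and converge uniformly to the clock of $h$, and $K_i\to K$ in norm.

Let $\mathcal M$ be the set of right-continuous nonincreasing functions from $[0,\sigma]$ to $[a,t]$ that equal $a$ at $\sigma$. With the $L^1$ distance it is compact, by Helly's theorem, and the evaluation $(X,s)\mapsto X(s)$ is measurable. The pairs $(\zeta_i,X_i)$ lie in $[0,\sigma]\times\mathcal M$, so a subsequence converges in law to some $(\zeta,X)$.

For continuous $f$, the integral in \eqref{moments} is a continuous function on $[0,\sigma]\times\mathcal M$. Thus \eqref{moments} passes to the limit. Both of its sides are integrals of $f$ against finite measures, so it holds for all bounded Borel $f$. The portmanteau theorem, applied to the closed sets $\{\zeta\ge\sigma-\delta\}$ and $\{\sigma(a,X(s))\le\sigma-s+\delta\text{ for all }s\}$, gives \eqref{extra} as $\delta\to0$.

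Finally, the solution of \eqref{gain} is $x=x_0+\sum_{j\ge1}A^{j-1}K^j(Ax_0+d)$. Inserting \eqref{moments} and summing the absolutely convergent series gives \eqref{rep}.

\medskip
\noindent\emph{Step 5: {\rm(b)}$\Rightarrow${\rm(c)}$\Rightarrow${\rm(d)}.}
If $d$ takes values in $U$, so does $v$. Hence $u(\zeta)\in\Omega$. Since $\Omega$ is closed and convex, $x(t)=\E u(\zeta)\in\Omega$. Statement (d) is a special case of (c).

\medskip
\noindent\emph{Step 6: {\rm(d)}$\Rightarrow${\rm(a)}.}
Fix $[a,b]$ and write $\sigma=\sigma(a,b)$. Take $A=\operatorname{diag}(0,-\lambda)$ with $\lambda>0$, and $U=\{(r,r):0\le r\le1\}$. For $x_0=0$ and $d=(f,f)$, the solution of \eqref{gain} is $(Kf,R_\lambda f)$.

Put $\gamma_\lambda=\Gamma(\alpha)E_{\alpha,\alpha}(-\lambda\sigma^\alpha)$. On $(0,\sigma]$ we have $s^{\alpha-1}E_{\alpha,\alpha}(-\lambda s^\alpha)\ge\gamma_\lambda k_\alpha(s)$. By \eqref{voc}, system \eqref{aut} stays in the half-plane $\{u_2\ge\gamma_\lambda u_1\}$ up to time $\sigma$. By (d) and linearity,
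\begin{equation}
\label{test}
R_\lambda f(b)\ge\gamma_\lambda Kf(b)\qquad\text{for } 0\le f\in C_c^\infty(a,b).
\end{equation}
Write $f=Kw$, where $w=g^{-1}D^\alpha f$ is continuous. Then $\lambda R_\lambda f=f-R_\lambda w$, so Lemma~\ref{powers}(ii) gives $\lambda^2R_\lambda f(b)\to-w(b)$. Multiply \eqref{test} by $\lambda^2$, let $\lambda\to\infty$ and use \eqref{ml}. The result is
$$
\frac1{g(b)}\int_a^b(b-s)^{-1-\alpha}f(s)\dd s\ge\sigma^{-2\alpha}\int_a^b(b-s)^{\alpha-1}g(s)f(s)\dd s.
$$
Taking $f=f_\eps$ and letting $\eps\to0$, we obtain
\begin{equation}
\label{crossineq}
\int_a^b\frac{\mathrm dr}{h(r)^2}\ge\frac{b-a}{h(a)h(b)}.
\end{equation}
If $h$ were not convex, it would lie strictly above its secant $\ell$ on some interval $(a,b)$. By \eqref{cross}, the right side of \eqref{crossineq} equals $\int_a^b\ell^{-2}$, which is a contradiction. So $h$ is convex.

System \eqref{aut} also stays in the half-plane $\{u_1\le\sigma^\alpha/\Gamma(1+\alpha)\}$. Hence $\Gamma(1+\alpha)K1(b)\le\sigma^\alpha$. Let $g$ be differentiable at $a$, take $b=a+\delta$, and divide by $\delta^\alpha$:
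$$
g(a)+\frac{g'(a)}{1+\alpha}\,\delta\le g(a)+\frac{g'(a)}{2}\,\delta+o(\delta).
$$
As $\alpha<1$, this forces $g'(a)\le0$. Thus $h'\ge0$ almost everywhere, and the continuous convex function $h$ is nondecreasing.
\end{proof}

\begin{remark}
Every nonincreasing log-concave gain is admissible. For $\beta>0$, the gain $(1+t)^{-\beta}$ is admissible exactly when $\beta\ge2\alpha$, so monotonicity alone is not enough. For smooth gains, admissibility means that the clock is concave and that its Schwarzian derivative $-2h''/h$ is nonpositive.
\end{remark}

\begin{remark}
\label{sharp}
The horizon $\sigma(a,b)$ in (c) cannot be shortened. For $A=\lambda>0$, $d=0$ and $x_0=1$, relations \eqref{rep} and \eqref{extra} give
$$
x(b)\ge\big(h(a)/h(b)\big)^{1-\alpha}E_\alpha\big(\lambda\,\sigma(a,b)^\alpha\big).
$$
For any $s<\sigma(a,b)$, this exceeds $E_\alpha(\lambda s^\alpha)$ when $\lambda$ is large.
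\end{remark}

Since the random clock does not depend on $A$, it also applies to unbounded operators. From now on $a=0$, $\sigma(t)=\sigma(0,t)$, and $(\zeta_t,X_t)$ is the pair constructed above, with $\zeta_0=0$.

Let $A$ be a closed operator on a Banach space $Y$. A \emph{solution operator} for \eqref{aut} is a strongly continuous family of bounded operators $S(s)$ that commute with $A$ and satisfy $S(\cdot)x_0=x_0+AI^\alpha S(\cdot)x_0$ for all $x_0\in Y$ \cite{Bazhlekova,Pruss}. Here and below, it is understood that $A$ is applied to elements of its domain.

\begin{theorem}
\label{banach}
Suppose that $A$ has a solution operator $S$ and that $g$ is admissible on $[0,T]$. Then, for each $x_0\in Y$, the equation $x=x_0+AI^\alpha(gx)$ has exactly one continuous solution, namely $x(t)=\E\,S(\zeta_t)x_0$. In particular,
$$
\|x(t)\|\le\max_{0\le s\le\sigma(t)}\|S(s)x_0\|.
$$
\end{theorem}

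\begin{proof}
For $u\in C([0,\sigma(T)];Y)$, put $Wu(t)=\E u(\zeta_t)$. By \eqref{moments}, $W(k_{1+j\alpha}e)=(K^j1)e$ for $j\ge0$ and $e\in Y$. The functions $k_{1+j\alpha}e$ span a dense subspace. Hence $Wu$ is always continuous, and $WI^\alpha=KW$. Since $A$ is closed, applying $W$ to the equation for $S(\cdot)x_0$ proves existence.

For uniqueness, put $\Psi[F]w(t)=\E\int_0^{\zeta_t}F(s)w(X_t(s))\dd s$ for $w\in C([0,T];Y)$. We have $\Psi[k_{j\alpha}]=K^j$, and the functions $k_{j\alpha}$ span a dense subspace of $L^1(0,\sigma(T))$. Therefore $\Psi[\chi_1]\Psi[\chi_2]=\Psi[\chi_1*\chi_2]$ for integrable scalar $\chi_1,\chi_2$. Likewise, $\Psi[S]Kw=\Psi[I^\alpha S]w$. Indeed, it suffices to take $w=fe$ with $f$ scalar, and to approximate $S(\cdot)e$ in $L^1$ by finite sums $\sum k_{j\alpha}e_j$.

If $x=AKx$, then
$$
\Psi[S]x=A\Psi[S]Kx=A\Psi[I^\alpha S]x=\Psi[S]x-\Psi[1]x.
$$
So $\Psi[1]x=0$, and $K^jx=\Psi[k_{j\alpha-1}]\Psi[1]x=0$ for $j\alpha>1$. As $K$ is injective, $x=0$.
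\end{proof}

We return to the delayed GPFS \eqref{gpfs}, under the assumptions of \cite{ZT}: $\phi$ and $f$ are continuous, $f(t,0,0)=0$, and
\begin{equation}
\label{lip}
\|f(t,p,q)-f(t,p',q')\|\le L_f\left(\|p-p'\|+\|q-q'\|\right).
\end{equation}
There is then a unique mild solution \cite[Lemma 1]{ZT}. The gain $g(t)=\mu^{-\alpha}e^{-\kappa t}$ is admissible, and its clock is
$$
\sigma(t)=\frac{\alpha}{1-\mu}\left(1-e^{-\kappa t/\alpha}\right)\quad(\mu<1),\qquad \sigma(t)=t\quad(\mu=1).
$$
We have $\sigma(t-\tau)=\vartheta(\sigma(t))$, where $\vartheta(s)=e^{\kappa\tau/\alpha}(s-\sigma(\tau))$. Put
$$
S^*(s)=\max_{0\le r\le s}\|S(r)\|,\qquad \beta_1=L_f,\qquad \beta_2=(\|B\|+L_f)e^{\kappa\tau}.
$$
Let $w$ be the continuous solution of the scalar equation
\begin{equation}
\label{comp}
w(s)=S^*(s)+\int_0^s\|G(s-r)\|\left[\beta_1w(r)+\beta_2w(\vartheta(r))\right]\dd r,\qquad 0\le s\le\sigma(T),
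\end{equation}
with $w=1$ on $(-\infty,0]$.

\begin{theorem}
\label{delay}
Under these assumptions, the following hold.
\begin{description}
\item[(i)] The solution of \eqref{gpfs} satisfies $\|y(t)\|\le e^{-\kappa t}w(\sigma(t))\|\phi\|_C$ on $[0,T]$. In particular, if
$$
\gamma:=(\beta_1+\beta_2)\int_0^{\sigma(T)}\|G(s)\|\dd s<1,
$$
then
\begin{equation}
\label{small}
\|y(t)\|\le\frac{S^*(\sigma(T))}{1-\gamma}\,e^{-\kappa t}\|\phi\|_C,
\end{equation}
and \eqref{gpfs} is finite time stable with respect to $\{c_1,c_2,T\}$ whenever $c_1S^*(\sigma(T))\le(1-\gamma)c_2$.

\item[(ii)] Let $B=0$ and $f=0$. System \eqref{gpfs}, with $\rho A$ in place of $A$, is finite time stable with respect to $\{c_1,c_2,T\}$ for every $\rho>0$ if and only if
$$
c_1\sup_{s\ge0}\|E_\alpha(s^\alpha A)\|\le c_2.
$$
\end{description}
\end{theorem}

\begin{proof}
Since $\vartheta(r)<r$ on $[0,\sigma(T)]$, equation \eqref{comp} is a weakly singular Volterra equation, and its Picard iterates converge from any continuous starting function. The iteration preserves order. It also preserves the class of nonnegative nondecreasing functions. So $w$ is nondecreasing and dominates every continuous subsolution.

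Multiplying the integral equation of the mild solution by $e^{\kappa t}$ shows that $x=e^{\kappa t}y$ solves \eqref{gain}, with $x_0=\phi(0)$ and
$$
d(t)=e^{\kappa t}\left[By(t-\tau)+f(t,y(t),y(t-\tau))\right].
$$
By \eqref{lip}, $\|d(t)\|\le\beta_1\|x(t)\|+\beta_2\|x(t-\tau)\|$. Define $\Lambda=\|\phi\|_C$ on $(-\infty,0]$ and
$$
\Lambda(\sigma(t))=\max\Big(\|\phi\|_C,\ \max_{[0,t]}\|x\|\Big),\qquad 0\le t\le T.
$$
Then $\|d(t)\|\le F(\sigma(t))$, where $F=\beta_1\Lambda+\beta_2\Lambda\circ\vartheta$ is nondecreasing. By \eqref{rep} and the first part of \eqref{extra},
$$
\|x(t)\|\le S^*(\sigma(t))\|\phi\|_C+\int_0^{\sigma(t)}\|G(s)\|F(\sigma(t)-s)\dd s.
$$
The right side is nondecreasing in $t$ and at least $\|\phi\|_C$, so it also bounds $\Lambda(\sigma(t))$. Hence $\Lambda\le\|\phi\|_Cw$. Moreover, \eqref{comp} gives $w(s)\le S^*(s)+\gamma w(s)$. This proves (i).

In (ii), sufficiency follows from (i), since the supremum does not change when $A$ is replaced by $\rho A$. For necessity, let $y_\rho$ be the solution for $\rho A$, and let $x_\rho=e^{\kappa t}y_\rho$. The function $s\mapsto x_\rho(\rho^{-1/\alpha}s)$ solves \eqref{gain} with matrix $A$, zero input and gain $g(\rho^{-1/\alpha}s)$. This gain tends to $\mu^{-\alpha}$ locally uniformly as $\rho\to\infty$. By the Neumann series, $y_\rho(\rho^{-1/\alpha}s)\to S(s/\mu)\phi(0)$ for each $s\ge0$, and the condition follows.
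\end{proof}

\begin{remark}
Suppose that all eigenvalues of $A$ are nonzero and satisfy $|\arg\lambda|>\alpha\pi/2$. Then $\sup\|S\|$ and $\int_0^\infty\|G\|$ are finite \cite{Matignon}. Replacing $A$ by $\rho A$ leaves the first quantity unchanged and divides the second by $\rho$. Thus, for all large $\rho$, \eqref{small} gives a bound independent of both $\rho$ and $T$, whereas the bounds in \cite{ZT} tend to infinity with $\rho$. The quantity $\sup\|S\|$ can be estimated from the resolvent of $A$ by \cite[Theorem A]{Kostic}.
\end{remark}

% ------------------------------------------------------------

\section{Applications}

In both examples below, $A$ has spectrum in the open right half-plane, so an average of $e^{sA}$ gives no uniform bound.

\begin{example}
Consider \eqref{gpfs} with $\alpha=1/2$, $\mu=0.8$, $\tau=0.2$, $\|B\|\le0.5$, $L_f\le0.02$, and
$$
A=\frac\rho2\begin{pmatrix}1&-\sqrt3\\ \sqrt3&1\end{pmatrix},\qquad\rho\ge7.
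$$
The matrix $A$ is normal, with eigenvalues $\lambda=\rho e^{\pm i\pi/3}$. Write $S_\lambda$ and $G_\lambda$ for the scalar responses. Their series give
$$
S_\lambda(s)=2e^{\lambda^2s}-S_{-\lambda}(s),\qquad G_\lambda(s)=2\lambda e^{\lambda^2s}+G_{-\lambda}(s).
$$
By complete monotonicity, $|S_{-\lambda}|\le1$ and $|G_{-\lambda}|\le G_{-\rho/2}$. The last function has integral $2/\rho$. Since $\operatorname{Re}\lambda^2=-\rho^2/2$, we obtain $\|S\|\le3$ and $\int_0^\infty\|G\|\le6/\rho$. Also $\beta_1+\beta_2<0.57$, so $\gamma<1/2$. Theorem~\ref{delay} gives
$$
\|y(t)\|\le6e^{-t/4}\|\phi\|_C.
$$
The system is therefore finite time stable with respect to $\{1,6,T\}$, for every $T$ and every $\rho\ge7$.

For comparison, take $\rho=7$, $T=5$ and $f=0$. The criterion of \cite[Theorem 1]{ZT} requires $c_2/c_1\ge e^{\rho^2T/\mu}>e^{306}$. No criterion that uses only upper bounds for $\|A\|$, $\|B\|$ and $L_f$ can close this gap. Indeed, it must also cover the system in which $A$ is $7$ times the identity and $B=0$, and for that system Remark~\ref{sharp} gives $\|y(5)\|\ge e^{110}\|\phi(0)\|$.
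\end{example}

\begin{example}
Let $\mathcal H$ be an unbounded nonnegative self-adjoint operator, and consider the time-fractional Schr\"odinger equation
$$
{}^C\!D_0^\alpha x(t)=g(t)\,e^{-i\alpha\pi/2}\,\mathcal Hx(t).
$$
The operator $A=e^{-i\alpha\pi/2}\mathcal H$ generates no semigroup. By the spectral theorem, it has a solution operator bounded by $M_\alpha^*=\sup_{r\ge0}|E_\alpha(re^{i\alpha\pi/2})|<\infty$; see \cite{Kostic}. By Theorem~\ref{banach}, for every admissible gain the equation has a unique mild solution, and $\|x(t)\|\le M^*_\alpha\|x(0)\|$.
\end{example}

% ------------------------------------------------------------

\section{Conclusion}

For linear Caputo systems of order $0<\alpha<1$, a continuous positive gain acts as a random change of clock, in the sense of Theorem~\ref{main}, exactly when $g^{-1/(2\alpha)}$ is convex and nondecreasing. For these gains, finite time stability with a closed convex target is inherited from the time-invariant system without loss. The class contains the exponential factor of the generalized proportional system \eqref{gpfs}. Delayed and nonlinear terms were treated as inputs, so the criterion obtained in their presence is only sufficient. Our necessity proof uses inputs and half-planes, and we have not determined which gains preserve the norm bounds of free solutions alone.

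% ------------------------------------------------------------

\end{document}
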